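# On the Label Complexity of Feature Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When new features are added to a classification task, the labeled data already collected do not contain them. Existing generalization bounds analyze particular ways of reusing such data and leave two questions open. 1) How many new examples must be labeled? 2) When is this number independent of the old features? We answer both for every class of finite VC dimension $d$, with no assumption on the distribution, given unlabeled examples that contain the new features. The answer is a combinatorial parameter $s$, the *swap dimension*. In the realizable case, error $\varepsilon$ is attained with $\tilde O(d/\varepsilon^2)$ old and unlabeled examples and only $\tilde O(s/\varepsilon)$ new labels. No amount of old and unlabeled data improves the dependence on $s$. Under arbitrary label noise, $s$ governs learning to within $c$ times the optimal error for every $c\ge2$, while a second and possibly much larger dimension governs every $c<2$. For linear classifiers, $s$ is the number of new features. We determine their minimax error in all sample sizes, up to logarithmic factors, for any fixed number of stages. If $T$ features arrive one at a time, $T^{o(1)}$ labels per arrival suffice.

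## 1 Introduction

In feature incremental learning, the description of an example grows over time [Hou and Zhou, 2018; Hou *et al.*, 2019]. A monitoring system, for instance, may hold many labeled records $(x,y)$ when a new sensor $z$ is installed. It must then predict $y$ from $(x,z)$. Unlabeled readings $(x,z)$ accumulate automatically, but labeled records $(x,z,y)$ are scarce.

Xu *et al.* [2025] organize the methods for this problem into feature tailoring, data adaption, model reuse and data reconstruction, and study the generalization of each. Their bounds depend on such quantities as the distance to a pre-trained model and the discrepancy of the reconstructed data. Either can be large, since an informative feature may change the best use of all the old ones. Two questions therefore remain. 1) How many labeled examples does the best possible strategy need in the current stage? 2) For which classes is this number independent of the old features?

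The closest results assume analytic structure. Risebrow and Berrett [2026] obtain minimax rates for well-specified linear regression with missing blocks and well-conditioned sub-Gaussian covariates, and show that unlabeled data reduce the effective dimension. Kwon and Ham [2026] transfer a predictor between feature spaces under smoothness conditions. For linear classification, certain convex losses depend on the labels only through their correlations with individual features [Patrini *et al.*, 2016]. Kou *et al.* [2026] use this to learn large-margin halfspaces from erased labeled examples and complete unlabeled ones. These arguments do not cover general classes, or halfspaces without a margin. In that generality the two data sets need not share a single value of $x$, and the conditional laws of $y$ and $z$ given $x$ cannot be estimated at any uniform rate.

We show that these laws need not be estimated. Old and unlabeled data can resolve every disagreement between two hypotheses except one kind: ordering two examples with the same old features in opposite ways. Our contributions are as follows.

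- We prove that old and unlabeled data reduce any VC class to a list of classifiers whose size depends only on the swap dimension and the accuracy. This gives a distribution-free generalization bound (Theorem 1).
- We characterize, for every VC class, the number of current labels needed to come within a factor $c$ of the optimal error. The governing dimension changes exactly at $c=2$ (Theorem 2).
- We determine the minimax error of linear classifiers whose features arrive in stages (Theorem 3). With enough old and unlabeled data, only the new features cost new labels. Without unlabeled data, old data give essentially no worst-case gain.

Several ingredients have precedents. Comparing examples that share a nuisance component is the idea of Manski [1987], and shattering of pairs appears in ranking [Agarwal and Roth, 2005]. We use the disambiguation of partial concept classes due to Alon *et al.* [2021]. Partial classes also control the label complexity of semi-supervised robust learning [Attias *et al.*, 2022]. Our partitions are inspired by low-crossing structures [Chazelle and Welzl, 1989]. Obtaining a factor 2 by minimax duality follows Bousquet *et al.* [2019] in density estimation. Our online game against tests resembles constructions for outcome indistinguishability [Dwork *et al.*, 2021; Farina and Perdomo, 2026].

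## 2 Models

### 2.1 Notations

Let $\mathcal X$ and $\mathcal Z$ be the spaces of old and new features, and let $P$ be an arbitrary distribution on $\mathcal X\times\mathcal Z\times\{0,1\}$. The learner receives three independent i.i.d. samples from $P$ and its marginals:

- $n_1$ old examples $(x,y)$;
- $n_u$ unlabeled examples $(x,z)$;
- $n_2$ labeled current examples $(x,z,y)$.

The setting of Xu *et al.* [2025] is $n_u=0$.

A classifier is a map $f:\mathcal X\times\mathcal Z\to[0,1]$, read as the probability of predicting 1. Its error is $R(f)=\mathbb E_P|f(x,z)-y|$, and $\|\cdot\|$ denotes the $L_1(P)$ norm. We fix a class $\mathcal H$ of $\{0,1\}$-valued classifiers with VC dimension $1\le d<\infty$ and put $R^*=\inf_{h\in\mathcal H}R(h)$. We call $P$ *realizable* if $R^*=0$.

Learners may be randomized and may output classifiers outside $\mathcal H$. We assume the usual measurability conditions, which hold for countable domains and for halfspaces. The letter $C$ denotes absolute constants that may change from line to line.

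### 2.2 Formulations

The first definition states the quantity to be determined.

**Definition 1** (Label Complexity). *For $c\ge1$, let $\mathcal N_c(\varepsilon)$ be the least $n_2$ for which there are finite $n_1,n_u$ and a learner with $\mathbb ER(\hat f)\le cR^*+\varepsilon$ for all $P$. Define $\mathcal N_\infty(\varepsilon)$ by requiring $\mathbb ER(\hat f)\le\varepsilon$ for realizable $P$ only.*

Our strategy is built on the following object.

**Definition 2** (Certificate). *Let $V\subseteq\mathcal H$ be finite and $\kappa\in\{1,2\}$. A $\kappa$-certificate assigns to each $h\in V$ a classifier $r_h$ and a test $g_h:\mathcal X\to\{-1,1\}$. If $\kappa=2$, we require $r_h\in V$. The list of the certificate is $\{r_h:h\in V\}$, and its slack at $h$ is*

$$\ell_h(x,z,y)=\Big[\kappa^{-1}|r_h(x,z)-h(x,z)|-g_h(x)h(x,z)\Big]+g_h(x)y.\tag{1}$$

The bracket does not involve $y$, and the last term does not involve $z$. One unlabeled example and one old example therefore give an unbiased estimate of $\mathbb E_P\ell_h$. Moreover,

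$$\mathbb E_P\ell_h\ge\kappa^{-1}\|r_h-h\|-R(h).\tag{2}$$

So an accurate hypothesis with small slack is close to a member of the list.

**Strategy (List Reduction).** The inputs are $V$, $\kappa$, an accuracy $\gamma\in(0,1]$, $m$ old examples and $m$ unlabeled examples. Let $\pi_1$ be uniform on $V$, and put $\eta=\frac15\sqrt{8\ln|V|/m}$. For $i=1,\dots,m$:

1. Draw a certificate from the distribution that Lemma 1 below provides for $\pi_i$.
2. For each $h$, compute $G_{i,h}$ from (1), evaluating the bracket on the $i$-th unlabeled example and the last term on the $i$-th old example.
3. Set $\pi_{i+1}(h)\propto\pi_i(h)\exp(\eta G_{i,h})$.

Return the list of a uniformly random round.

The full learner builds $V$ from unlabeled data and runs List Reduction. It uses the current labels only to choose a member of the list.

## 3 Generalization Ability Analysis

We first define the two dimensions and then state the bounds. All proofs are in the appendix.

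For a triple $\theta=(x,z,z')$, write
$$\partial h(\theta)=h(x,z)-h(x,z')\in\{-1,0,1\}.$$
Two hypotheses *swap* $\theta$ if $\partial h(\theta)\,\partial h'(\theta)=-1$.

**Definition 3** (Swap and Contrast Dimensions). *The swap dimension $s$ of $\mathcal H$ is the largest $k$ for which there are triples $\theta_1,\dots,\theta_k$ with*
$$\{-1,1\}^k\subseteq\{(\partial h(\theta_1),\dots,\partial h(\theta_k)):h\in\mathcal H\}.$$
*The contrast dimension $b$ is the VC dimension of the sets $\{\theta:\partial h(\theta)=1\}$, $h\in\mathcal H$.*

Clearly $s\le\min\{b,d\}$, and Sauer's lemma gives $b\le Cd$. The following examples show that $s$ can be much smaller than $b$.

- **Monotone classes.** If $z$ is a real number and every $h$ is nondecreasing in $z$, then $s=0$.
- **Additive scores.** Let $h=\mathbf 1[u(x)+v(x,z)\ge0]$, where $v$ lies in a $k$-dimensional vector space and $u$ lies in any class, such as a deep network. A nonzero $\partial h(\theta)$ is the sign of $v(x,z)-v(x,z')$, which is linear in $v$. Linearly dependent functionals cannot take all strict sign patterns, so $s\le k$.
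- **Linear classifiers.** For affine halfspaces on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_2\ge1$, the previous example and the triples $(0,\mathbf e_i,-\mathbf e_i)$ give $s=d_2$. The triples $(\mathbf e_i,\mathbf e_1,-\mathbf e_1)$ and the classifiers $\mathbf 1[\langle w,x\rangle+z_1\ge0]$, $w\in\{0,2\}^{d_1}$, give $b\ge d_1$. Hence $b=\Theta(d_1+d_2)$.

The main structural fact involves no data distribution.

**Lemma 1** (Short Certificates). *Let $V$ be finite with swap dimension at most $s$. Let $\pi$ be a distribution on $V$ with full support, $\gamma\in(0,1]$ and $\kappa\in\{1,2\}$. There is a finitely supported distribution over $\kappa$-certificates, each with a list of size at most $\exp(Cs\ln^2(e/\gamma))$, such that*
$$\mathbb E\sum_{h\in V}\pi(h)\,\ell_h(x,z,y)\le2\gamma\qquad\text{for every }(x,z,y).$$

**Lemma 2** (List Reduction). *For such $V$ and every $P$, List Reduction returns a list $L$ with $\ln|L|\le Cs\ln^2(e/\gamma)$ and*
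$$\mathbb E\min_{r\in L}R(r)\le(1+\kappa)\min_{h\in V}R(h)+\kappa\Big(2\gamma+4\sqrt{\ln|V|/m}\Big).$$
*If $\kappa=2$, then $L\subseteq V$.*

The size of the list does not depend on $|V|$. This separates the roles of the three samples.

**Theorem 1.** *Suppose $n=\min\{n_1,n_u\}\ge2d$ and $n_2\ge s$. Put $\beta=\frac{s}{n_2}\ln^2\frac{en_2}{s}$, with $\beta=0$ if $s=0$. There is a learner such that, for every $P$,*
$$\mathbb ER(\hat f)\le2R^*+C\left(\sqrt{R^*\beta}+\beta+\sqrt{\frac dn\ln\frac{en}{d}}\right).\tag{3}$$

The terms involving $n_2$ do not depend on $d$, even logarithmically. When $s=0$, the learner never needs to see a label together with the new features.

The next theorem shows that both the dimension $s$ and the factor 2 are the right ones, class by class.

**Theorem 2.** *Let $0<\varepsilon\le1/4$.*

*(a) For $2\le c\le\infty$, there is a constant $C_c$ depending only on $c$ such that*
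$$\max\Big\{\frac s2,\frac{s-1}{8\varepsilon}\Big\}\le\mathcal N_c(\varepsilon)\le
\begin{cases}C_c\,s\,\varepsilon^{-1}\ln^2(1/\varepsilon),&c>2,\\ C_c\,s\,\varepsilon^{-2}\ln^2(1/\varepsilon),&c=2.\end{cases}$$

*(b) For $1\le c<2$ and $\varepsilon\le(2-c)/8$,*
$$\frac{(2-c)\,b}{4}\le\mathcal N_c(\varepsilon)\le\frac{Cb}{\varepsilon^2}.$$

*The lower bounds hold even if the laws of $(x,y)$ and $(x,z)$ are known exactly. The upper bound in (b) uses no unlabeled data.*

Table 1 summarizes the characterization.

| Target error | Current labels, any class | Current labels, linear classifiers |
|---|---|---|
| $\varepsilon$, realizable case | $\Theta(s)$ | $\Theta(d_2)$ |
| $cR^*+\varepsilon$ with $c\ge2$ | $\Theta(s)$ | $\Theta(d_2)$ |
| $cR^*+\varepsilon$ with $1\le c<2$ | $\Theta(b)$ | $\Theta(d_1+d_2)$ |

Table 1: Label complexity for fixed $c$ and fixed small $\varepsilon$.

By analogy with ordinary PAC learning, one might expect the realizable bound to be $O(s/\varepsilon)$. Some unbounded extra factor is in fact necessary.

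**Proposition 1.** *For every $k$ there are a finite class with $s\le1$ and an $\varepsilon\le1/4$ such that $\mathcal N_\infty(\varepsilon)\ge k/(12\varepsilon)$.*

## 4 Impact of Incremental Features on Linear Classifiers

We now let features arrive in $T$ blocks of sizes $d_1,\dots,d_T\ge1$. Stage $t$ supplies $n_t$ labeled examples that show blocks $1,\dots,t$. There are also $n_u$ unlabeled examples that show all blocks. All examples are independent and come from one distribution. Put
$$D_t=\sum_{j\ge t}d_j,\qquad N_t=\sum_{j\ge t}n_j.$$
Let $\mathcal E=\inf_{\hat f}\sup_P\mathbb ER(\hat f)$, where $P$ ranges over distributions labeled by an affine halfspace of $\mathbb R^{D_1}$. Division by zero gives $+\infty$.

**Theorem 3.** *Define*
$$\rho=\max_{1\le t\le T}\ \min\left\{1,\ \frac{D_t}{n_T},\ \sqrt{\frac{D_t}{\min\{N_t,n_u\}}}\right\}.$$
*For all block sizes and sample sizes,*
$$\frac{\rho}{384}\le\mathcal E\le C\exp\!\Big(C\min\big\{T,\sqrt{\ln D_1}\big\}\Big)\,\rho\ln^2\frac e\rho.$$

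Taking $T=2$ gives the rate in the two-stage problem.

**Corollary 1.** *For $T=2$ and $n_2\ge d_2$, the minimax error is, up to logarithmic factors,*
$$\frac{d_2}{n_2}+\min\left\{1,\ \frac{d_1+d_2}{n_2},\ \sqrt{\frac{d_1+d_2}{\min\{n_1+n_2,\ n_u\}}}\right\}.$$

If $n_1=0$ or $n_u=0$, this is the rate $\min\{1,(d_1+d_2)/n_2\}$ of learning from scratch. In particular, none of the four strategies of Xu *et al.* [2025] beats that rate in the worst case, even with one new feature and unlimited old data. Additional assumptions, such as their proximity condition for model reuse, are therefore necessary. When both auxiliary samples are large, the rate falls to $d_2/n_2$.

The saving also survives repeated increments.

**Corollary 2.** *Suppose $T$ features arrive one at a time, with $k\ge1$ labeled examples after each arrival. If $n_u\ge kT$, then*
$$\mathcal E\le Ce^{C\sqrt{\ln T}}\,\frac{\ln^2(ek)}{\sqrt k}.$$
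*If $n_u=0$, then $\mathcal E\ge\min\{1,T/k\}/384$.*

Indeed, here $N_t=kD_t$, so $\rho\le k^{-1/2}$ in the first case. Unlabeled data thus reduce the labels needed per arrival from $\Omega(T)$ to $T^{o(1)}$.

## 5 Conclusion

Given old labeled data and current unlabeled data, the swap dimension determines how many new labels a feature increment costs. This holds in the realizable case and for every approximation factor of at least 2. Below 2, the contrast dimension takes over.

The results are statistical, and we do not claim that List Reduction runs in polynomial time. The exact logarithmic factors remain open, as does the exact dependence on $\varepsilon$ for $c\le2$. We also do not know whether the factor $e^{C\sqrt{\ln D_1}}$ is needed when there are many stages.

## Appendix

### A Standard Facts

We use four known results.

**(F1)** [Blumer *et al.*, 1989]. On $m\ge d$ i.i.d. points, $\mathcal H$ has at most $(em/d)^d$ labelings. For each fixed $h\in\mathcal H$, the supremum of $\|h-h'\|$ over those $h'\in\mathcal H$ that agree with $h$ on these points has expectation at most $C\frac dm\ln\frac{em}d$.

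We call a set $V\subseteq\mathcal H$ with one member for each labeling an *empirical cover*. It follows that
$$\mathbb E\min_VR\le R^*+C\frac dm\ln\frac{em}d.$$

**(F2)** [Boucheron *et al.*, 2005]. Let $L$ be a finite list and $R_L=\min_LR$. The empirical risk minimizer over $L$ on $m$ examples has expected error at most
$$R_L+C\Big(\sqrt{R_L\ln|L|/m}+\ln|L|/m\Big).$$

**(F3)** [Boucheron *et al.*, 2005]. For indicators of a class of VC dimension $k\ge1$, possibly multiplied by one fixed $\{-1,1\}$-valued function, the expected uniform deviation of empirical means over $m$ examples is at most $C\sqrt{k/m}$.

**(F4)** [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. For any gains $G_{i,h}$ in an interval of length 5, the weights of List Reduction satisfy
$$\max_h\sum_{i\le m}G_{i,h}\le\sum_{i\le m}\sum_h\pi_i(h)G_{i,h}+5\sqrt{m\ln|V|/2}.$$

### B Proof of Lemma 1

We partition $V$ into cells whose members rarely swap, build a certificate for a known distribution, and then remove the distribution by duality. The first lemma is the disambiguation argument of Alon *et al.* [2021], included for completeness.

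**Lemma 3.** *Let $V$ have swap dimension at most $s$, where $s\ge1$, and let $\theta_1,\dots,\theta_m$ be triples with $m\ge s$. Then $V$ has a partition into at most $\exp(2s\ln^2(em/s))$ cells such that no two members of a cell swap any $\theta_i$.*

*Proof.* For $W\subseteq V$, let $\operatorname{sh}(W)$ count the sets $I\subseteq[m]$ on which $W$ realizes every vector in $\{-1,1\}^I$. The empty set counts exactly when $W\ne\emptyset$. Then $\operatorname{sh}(V)\le(em/s)^s$.

Put $W_i^\pm=\{h\in W:\partial h(\theta_i)=\pm1\}$. A set counted for $W_i^+$ or $W_i^-$ omits $i$ and is counted for $W$. If $I$ is counted for both, then $I\cup\{i\}$ is also counted for $W$. Hence
$$\operatorname{sh}(W)\ge\operatorname{sh}(W_i^+)+\operatorname{sh}(W_i^-).$$

Given $h$, start from $W=V$ and scan $i=1,\dots,m$. Let $a_i$ be the sign maximizing $\operatorname{sh}(W_i^{a_i})$, with ties resolved as $+$. If $\partial h(\theta_i)=-a_i$, record $i$ and replace $W$ by $W_i^{-a_i}$. Otherwise leave $W$ unchanged. The set $W$ always contains $h$, and each record at least halves $\operatorname{sh}(W)$. So there are at most $k=\lfloor s\log_2(em/s)\rfloor$ records.

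Group the hypotheses by their sets of records. This set determines all the signs $a_i$. Within a group, $\partial h(\theta_i)$ equals $-a_i$ at recorded indices and lies in $\{0,a_i\}$ at the others. Thus there are no swaps.

The number of groups is at most $(em/k)^k$ if $k\le m$, and at most $2^m$ otherwise. Since $k\ge s$, it is at most $(em/s)^k$ in both cases. ∎

**Lemma 4.** *Let $V$ and $\pi$ be as in Lemma 1, let $\mu$ be a distribution on triples, and let $\alpha\in(0,1]$. There is a partition of $V$ into at most $\exp(Cs\ln^2(e/\alpha))$ cells with the following property. Draw a cell $A$ with probability $\pi(A)$, draw $h,h'$ independently from $\pi(\cdot\mid A)$, and independently draw $\theta\sim\mu$. Then $h,h'$ swap $\theta$ with probability at most $\alpha$.*

*Proof.* If $s=0$, take one cell. Otherwise let $a=\lceil64/\alpha^2\rceil$ and $m=as$. Let $\Delta(h,h')$ be the $\mu$-probability that $h,h'$ swap. For $S\sim\mu^m$, put
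$$\Psi(S)=\sum_{h,h'}\pi(h)\pi(h')\,e^{m\Delta(h,h')}\,\mathbf 1[h,h'\text{ swap no triple of }S].$$
Since $e^{m\Delta}(1-\Delta)^m\le1$, we have $\mathbb E\Psi\le1$. Fix $S$ with $\Psi(S)\le1$ and apply Lemma 3 to it. For $A,h,h'$ drawn as in the statement,
$$\mathbb E\big[\pi(A)e^{m\Delta(h,h')}\big]=\sum_A\sum_{h,h'\in A}\pi(h)\pi(h')e^{m\Delta(h,h')}\le\Psi(S)\le1.$$
By Jensen's inequality, and because entropy is at most the logarithm of the number of cells,
$$m\,\mathbb E\Delta\le\mathbb E\ln\frac1{\pi(A)}\le2s\ln^2(ea).$$
Finally $\ln^2(ea)\le4\sqrt a$ for $a\ge1$, so $\mathbb E\Delta\le8/\sqrt a\le\alpha$. ∎

**Lemma 5.** *In the setting of Lemma 1, let $Q$ be a finitely supported distribution of $(x,z,y)$. There is a $\kappa$-certificate with a list of size at most $\exp(Cs\ln^2(e/\gamma))$ such that $\sum_h\pi(h)\mathbb E_Q\ell_h\le\gamma$.*

*Proof.* Let $Q_x$ be the conditional law of $z$ given $x$, and put
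$$p(x)=Q(y=1\mid x),\qquad p_h(x)=\mathbb E_{z\sim Q_x}h(x,z).$$
Take $g_h=\operatorname{sign}(p_h-p)$, with $\operatorname{sign}0=1$. Then
$$\mathbb E_Q[g_h(x)(h-y)]=\mathbb E_x|p_h(x)-p(x)|.\tag{4}$$
Values outside the support of $Q$ may be chosen arbitrarily.

*The list.* Let $\mu$ draw $x$ from $Q$ and then $z,z'$ independently from $Q_x$. Apply Lemma 4 with $\alpha=(\gamma/2)^4$. For each cell $A$, let $\bar h_A$ be the mean of $h$ under $\pi(\cdot\mid A)$.

For each $x$, order the support of $Q_x$ by decreasing $\bar h_A(x,z)$, breaking ties in a fixed way. For $q\in[0,1]$, let $u_{A,x,q}$ be the function of $Q_x$-mean $q$ that equals 1 on an initial segment of this order, is fractional on at most the next point, and equals 0 afterwards. These functions increase pointwise with $q$, so
$$\mathbb E_{Q_x}|u_{A,x,q}-u_{A,x,q'}|=|q-q'|.\tag{5}$$
Define $r_A(x,z)=u_{A,x,p(x)}(z)$.

*Most hypotheses are close to an initial segment.* Fix $h\in A$ and $x$. Write $u=u_{A,x,p_h(x)}$ and $h(z)=h(x,z)$. Since $u$ and $h$ have the same mean,
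$$\delta_h(x):=\mathbb E_{Q_x}[h(1-u)]=\mathbb E_{Q_x}[(1-h)u]=\tfrac12\mathbb E_{Q_x}|u-h|.$$
Multiplying the two middle expressions gives
$$\delta_h(x)^2=\mathbb E_{z,z'}\big[h(z)(1-u(z))\,(1-h(z'))\,u(z')\big].$$
The integrand is at most 1. If it is nonzero, then $\partial h(x,z,z')=1$, $u(z)<1$ and $u(z')>0$. Thus $z'$ precedes $z$, and $\bar h_A(x,z)\le\bar h_A(x,z')$.

For $\theta=(x,z,z')$, let $\pi_A^\pm(\theta)$ be the probability under $\pi(\cdot\mid A)$ that $\partial h(\theta)=\pm1$. Then $\bar h_A(x,z)-\bar h_A(x,z')=\pi_A^+-\pi_A^-$. Averaging over $h\sim\pi$ and $x$,
$$\mathbb E\,\delta_h(x)^2\le\mathbb E_{A,\theta}\big[\pi_A^+\mathbf 1[\pi_A^+\le\pi_A^-]\big]\le\mathbb E_{A,\theta}\sqrt{\pi_A^+\pi_A^-}\le\sqrt\alpha.$$
The last step holds because the swap probability in Lemma 4 is $2\,\mathbb E[\pi_A^+\pi_A^-]$. Hence $\mathbb E[2\delta_h(x)]\le2\alpha^{1/4}=\gamma$.

*The slack.* Let $A(h)$ be the cell of $h$. By (5) and the triangle inequality,
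$$\sum_h\pi(h)\,\mathbb E_Q|r_{A(h)}-h|\le\gamma+\sum_h\pi(h)\,\mathbb E_x|p_h-p|.$$
Together with (4), this proves the case $\kappa=1$, with $r_h=r_{A(h)}$.

For $\kappa=2$, replace each $r_A$ by a nearest member $r'_A$ of $V$ in $L_1(Q)$. Then $\mathbb E_Q|r'_A-h|\le2\,\mathbb E_Q|r_A-h|$ for all $h\in V$, and the factor $\kappa^{-1}$ in (1) absorbs the 2. ∎

*Proof of Lemma 1.* We first reduce to a finite domain. The pattern set
$$\{(h(x,z))_{h\in V}:z\in\mathcal Z\}\subseteq\{0,1\}^V$$
takes finitely many values as $x$ varies. Choose one $\tilde x$ for each value, and one $\tilde z$ for each pattern at $\tilde x$. This gives a finite set $\Omega\subseteq\mathcal X\times\mathcal Z$ and a map $(x,z)\mapsto(\tilde x,\tilde z)\in\Omega$. The map preserves every $h\in V$, and $\tilde x$ depends only on $x$. Certificates on $\Omega$ pull back along it with the same slack and list size. It therefore suffices to treat $\Omega$.

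Let $\mathcal K\subseteq\mathbb R^{\Omega\times\{0,1\}}$ be the convex hull of the vectors $\sum_h\pi(h)\ell_h$, over certificates obeying the size bound of Lemma 5. Suppose $\mathcal K$ misses the open convex set of vectors whose coordinates are all below $2\gamma$. Then a nonzero linear functional separates the two sets. Its coefficients are nonnegative, since the open set is unbounded below in every coordinate. After normalization it is a distribution $Q$ with $\langle Q,v\rangle\ge2\gamma$ for all $v\in\mathcal K$. This contradicts Lemma 5. So some finite convex combination has all coordinates below $2\gamma$. ∎

### C Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Each $G_{i,h}$ lies in $[-2,3]$. Given the past and the $i$-th certificate, its expectation is $\mathbb E_P\ell_h$ for that certificate. Averaging over the certificate and using Lemma 1,
$$\mathbb E\sum_h\pi_i(h)G_{i,h}\le2\gamma.$$
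Fix $h$ minimizing $R$ over $V$, and let $r_{i,h}$ be its assigned classifier in round $i$. By (2) and (F4),
$$\frac1m\sum_i\Big(\kappa^{-1}\mathbb E\|r_{i,h}-h\|-R(h)\Big)\le\frac1m\sum_i\mathbb EG_{i,h}\le2\gamma+4\sqrt{\ln|V|/m}.$$
The list of round $i$ contains $r_{i,h}$, and $R(r_{i,h})\le R(h)+\|r_{i,h}-h\|$. Averaging over $i$ proves the lemma. ∎

*Proof of Theorem 1.* Let $m=\lfloor n/2\rfloor$ and $\omega=\sqrt{(d/n)\ln(en/d)}\le1$. Build an empirical cover $V$ from $m$ unlabeled examples. By (F1),
$$\ln|V|/m\le C\omega^2,\qquad\mathbb E\min_VR\le R^*+C\omega.$$

Run List Reduction with $\kappa=1$ on $m$ old examples and $m$ further unlabeled examples. Use $\gamma=s/n_2\le\beta$ if $s\ge1$, and $\gamma=\omega$ if $s=0$. Lemma 2, applied conditionally on $V$, gives
$$\ln|L|\le Cn_2\beta,\qquad\mathbb E\min_LR\le2R^*+C(\beta+\omega).$$

If $s=0$, output the only member of $L$. Otherwise minimize the empirical error over $L$ on the current labeled sample. By (F2) and Jensen's inequality, this adds at most
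$$C\sqrt{(R^*+\beta+\omega)\beta}+C\beta\le C\big(\sqrt{R^*\beta}+\beta+\omega\big).\qquad∎$$

### D Proofs of Theorem 2 and Proposition 1

*A family with fixed marginals.* Take triples $(x_i,z_i,z_i')$, $i\le k$, and weights $w_i\ge0$ with sum at most 1. For $\sigma\in\{0,1\}^k$, let $P_\sigma$ choose component $i$ with probability $w_i$ and then output
$$(x_i,z_i,\sigma_i)\quad\text{or}\quad(x_i,z_i',1-\sigma_i)$$
with equal probability. Any remaining mass goes to one fixed labeled example. The laws of $(x,y)$ and $(x,z)$ do not depend on $\sigma$.

Draw $\sigma$ uniformly. If no labeled current example comes from component $i$, the learner's output is independent of $\sigma_i$, and its expected loss on that component is $1/2$. Therefore
$$\mathbb ER(\hat f)\ge\frac12\sum_iw_i\max\{0,\,1-n_2w_i\}.\tag{6}$$

*Proof of Theorem 2(a).* For the lower bound, assume $s\ge1$ and use triples witnessing the swap dimension. Every $P_\sigma$ is then realizable. With $w_i=1/s$, (6) gives $n_2\ge(1-2\varepsilon)s\ge s/2$. For $s\ge2$, take instead $w_i=4\varepsilon/(s-1)$ for $i<s$ and $w_s=1-4\varepsilon$. Then
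$$\varepsilon\ge2\varepsilon\Big(1-\frac{4\varepsilon n_2}{s-1}\Big),$$
so $n_2\ge(s-1)/(8\varepsilon)$.

For the upper bound, take $n$ large in (3). When $2<c<\infty$, we have
$$C\sqrt{R^*\beta}\le(c-2)R^*+\frac{C^2\beta}{4(c-2)}.$$
It thus suffices to make $\beta$ a small multiple of $\varepsilon$, depending on $c$. The same holds when $R^*=0$. For $c=2$, it suffices to make $\beta$ a small multiple of $\varepsilon^2$. The stated sample sizes achieve this. ∎

*Proof of Theorem 2(b).* For the lower bound, assume $b\ge1$. Use triples $\theta_i$ witnessing the contrast dimension, with $w_i=1/b$. For each $\sigma$, some $h$ has $\partial h(\theta_i)=1$ exactly when $\sigma_i=1$. This $h$ is correct on both points of component $i$ when $\sigma_i=1$, and on at least one when $\sigma_i=0$. Hence $\mathbb E_\sigma R^*\le1/4$. By (6),
$$\frac12\Big(1-\frac{n_2}b\Big)\le\frac c4+\varepsilon,$$
which gives $n_2\ge(2-c)b/4$.

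For the upper bound, fix $z_0\in\mathcal Z$. Since $|h-y|=y+h(1-2y)$,
$$R(h)=\mathbb Ey+\mathbb E[h(x,z_0)(1-2y)]+\mathbb E[\partial h(x,z,z_0)(1-2y)].$$
By (F3), the old data estimate the second term uniformly with expected error at most $C\sqrt{d/n_1}$. Also,
$$\partial h(x,z,z_0)=\mathbf 1[\partial h(x,z,z_0)=1]-\mathbf 1[\partial h(x,z_0,z)=1],$$
and both classes of indicators have VC dimension at most $b$. If $b=0$, the third term does not depend on $h$. Otherwise the current data estimate it uniformly with expected error at most $C\sqrt{b/n_2}$. Minimizing the estimated risk gives
$$\mathbb ER(\hat f)\le R^*+C\big(\sqrt{d/n_1}+\sqrt{b/n_2}\big).\qquad∎$$

*Proof of Proposition 1.* Brukhim *et al.* [2022, Theorem 2] construct a multiclass family with Natarajan dimension 1 and infinite DS dimension. Consequently, for every $k$ there are $q\ge2$ and a nonempty $\mathcal G\subseteq[q]^k$ with two properties:

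- no projection to two coordinates contains a product of two 2-element sets;
- for every $i$, every member has a neighbor in $\mathcal G$ that differs from it exactly in coordinate $i$.

On $[k]\times[q]$, define $h_\chi(x,z)=\mathbf 1[\chi(x)=z]$ for $\chi\in\mathcal G$. Two triples with different $x$ cannot take all four sign patterns, by the first property. Two triples with the same $x$ cannot either, since the sign at the first determines $\chi(x)$. Thus $s\le1$.

Let $(x,z)$ be uniform and labeled by $h_\chi$, with $\chi$ uniform on $\mathcal G$. Old and unlabeled data are independent of $\chi$. Fix $i$. By the second property, $\mathcal G$ splits into groups of size 2 or 3 whose members differ only in coordinate $i$. Condition on the group of $\chi$, and let $j$ be its size.

With probability at least $1-3n_2/(kq)$, the labeled sample misses all $j$ points $(i,\chi'(i))$ with $\chi'$ in the group. In that event, each of these points is positive with conditional probability $1/j\le1/2$. Together they contribute at least $1/(kq)$ to the expected error. Summing over $i$,
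$$\mathbb ER(\hat f)\ge\frac1q\Big(1-\frac{3n_2}{kq}\Big).$$
For $\varepsilon=1/(2q)$, this forces $n_2\ge kq/6=k/(12\varepsilon)$. ∎

### E Proof of Theorem 3

**Lower bound.** We treat each index $t$ in the definition of $\rho$.

For $t=T$, use (6) with the triples $(0,\mathbf e_i,-\mathbf e_i)$ in the last block and $w_i=\min\{1/D_T,1/(2n_T)\}$. Put the remaining mass at the origin with label 1. These distributions are realizable, and the earlier stages carry no information about $\sigma$. We obtain $\mathcal E\ge\frac18\min\{1,D_T/n_T\}$.

Now let $t<T$. Set the blocks before $t$ to zero. Write the remaining coordinates as $(\xi,\zeta)\in\mathbb R^{D_t-1}\times\mathbb R$, where $\zeta$ is the last coordinate of block $T$. Put
$$k=\lfloor D_t/2\rfloor\ge D_t/3,\qquad N=\min\{N_t,n_u\},\qquad a=\tfrac1{32}\min\Big\{1,\frac k{n_T},\sqrt{\frac kN}\Big\}.$$
Let $\xi$ be uniform on $2k$ affinely independent points $\xi_1,\dots,\xi_{2k}$. For $\sigma\in\{0,1\}^k$, give them the bits $\tau_{2j-1}=\sigma_j$ and $\tau_{2j}=1-\sigma_j$. At $\xi_i$, the values $\zeta=-1,0,1$ have labels $0,\tau_i,1$. This labeling is the halfspace $\zeta\ge\phi(\xi)$, where $\phi$ is affine and $\phi(\xi_i)=\frac12-\tau_i$.

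We use one of two families of conditional masses for $\zeta=-1,0,1$. Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and recall that $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$. The bounds below compare one example under two vectors $\sigma$ that differ in one bit.

*Case $N_t\le n_u$.* Use the masses $(\frac{1-a}2,a,\frac{1-a}2)$.

- Unlabeled examples have a fixed law.
- Examples from stages before $t$ reveal only $y$, which is a fair bit.
- Examples from stages $t,\dots,T-1$ are functions of $(\xi,y)$ and have $H^2\le2a^2/k$.
- Examples from stage $T$ have $H^2=2a/k$.

*Case $N_t>n_u$.* Use $(\frac12,a,\frac12-a)$ when $\tau_i=1$, and $(\frac12-a,a,\frac12)$ when $\tau_i=0$.

- The label is a fair bit given $\xi$, so examples from stages before $T$ have a fixed law.
- Unlabeled examples have $H^2\le4a^2/k$.
- Examples from stage $T$ have $H^2\le(2a+4a^2)/k\le4a/k$.

In both cases, subadditivity over independent examples gives, for the entire data set,
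$$H^2\le4(n_Ta+Na^2)/k\le\tfrac14.$$
The total variation distance is therefore at most $1/2$. On the two points $(\xi_{2j-1},0)$ and $(\xi_{2j},0)$, the errors of any classifier under $\sigma_j=0$ and $\sigma_j=1$ sum to $a/k$. For uniform $\sigma$, these points thus contribute at least $\frac a{2k}(1-\frac12)$ to the expected error. Summing over $j$,
$$\mathcal E\ge\frac a4\ge\frac1{384}\min\Big\{1,\frac{D_t}{n_T},\sqrt{\frac{D_t}N}\Big\}.$$

**Upper bound.** We may assume $\rho\le1/2$. Put $\Lambda=\ln^2(e/\rho)$. For each $t$, the definition of $\rho$ gives
$$n_T\ge D_t/\rho\qquad\text{or}\qquad\min\{N_t,n_u\}\ge D_t/\rho^2.\tag{7}$$
For $t=T$, the second condition implies the first. Let $t^*$ be the least index satisfying the first, so that the second holds for all $t<t^*$. If $t^*=1$, a halfspace consistent with the last stage has expected error at most $C\rho\Lambda$ by (F1). Assume $t^*>1$.

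*Choice of stages.* Fix $B\ge1$ and set $t_1=1$. Let $t_{j+1}$ be the least $t>t_j$ such that $D_t<D_{t_j}/B$ or $t=t^*$. Stop at $t_{J+1}=t^*$. Then
$$D_{t_{j+1}-1}\ge D_{t_j}/B,\qquad J\le T-1,\qquad J\le1+\log_BD_1\ \text{ if }B>1.\tag{8}$$
With $K=J+1$, we claim that
$$\mathcal E\le C\,3^J\sqrt{KB}\,\rho\Lambda.\tag{9}$$
This is trivial if $\rho>1/(4K)$, so assume otherwise.

*Splitting the data.* List the labeled examples from the last stage to the first, and deal them cyclically into $K$ parts. Each part has at least $\lfloor N_t/K\rfloor$ examples from stages $t,\dots,T$. Split the unlabeled examples evenly as well. Every count taken from (7) is at least $1/\rho\ge K$, so rounding loses at most a factor of 2.

The $K$-th unlabeled part has at least $D_1/(2K\rho^2)\ge\lceil D_1/\rho\rceil$ examples. Build an empirical cover $V_1$ from $\lceil D_1/\rho\rceil$ of them. Write $\varepsilon_j=\mathbb E\min_{V_j}R$. By (F1),
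$$\ln|V_1|\le CD_1\Lambda,\qquad\varepsilon_1\le C\rho\Lambda.$$

*Successive reductions.* For $j=1,\dots,J$, regard blocks $1,\dots,t_{j+1}-1$ as old. For this split, halfspaces have swap dimension $D_{t_{j+1}}$. By (7) and (8), the $j$-th parts contain at least $D_{t_j}/(2KB\rho^2)$ labeled examples showing the old blocks, and at least that many unlabeled examples. They are independent of $V_j$.

Apply Lemma 2 to $V_j$ with $\kappa=2$ and $\gamma=\rho$. It returns $V_{j+1}\subseteq V_j$ with
$$\ln|V_{j+1}|\le CD_{t_{j+1}}\Lambda,\qquad\varepsilon_{j+1}\le3\varepsilon_j+C\rho\sqrt{KB\Lambda}.$$
The constant in the size bound is that of Lemma 2 and does not grow with $j$. Consequently $\varepsilon_{J+1}\le C3^J\sqrt{KB}\,\rho\Lambda$.

*Final selection.* The unused $K$-th labeled part has at least $D_{t^*}/(2K\rho)$ complete examples. By (F2), empirical risk minimization over $V_{J+1}$ has expected error at most $C(\varepsilon_{J+1}+K\rho\Lambda)$. Since $K\le3^J$, this proves (9).

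By (8), the choice $B=1$ bounds the factor multiplying $\rho\Lambda$ in (9) by $Ce^{CT}$. The choice $B=e^{\sqrt{\ln D_1}}$ bounds it by $Ce^{C\sqrt{\ln D_1}}$. Taking the better choice completes the proof. ∎
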